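# Sharp limits of data-based power capacity optimization with many independent billing periods

Claude

*Autonomous unpublished manuscript*

**Abstract—** A consumer reserves a cheap yearly capacity, common to $M$ billing periods, and a more expensive surplus in each period. Demand above the reservation is penalized. Manganini, Falsone, Siroky and Prandini choose the plan by minimizing an empirical cost built from $N$ samples per period. We determine how far any method can improve on this program in worst-case expected error. We assume bounded demand, one surplus price for all periods, and independent samples across periods, and we let $M$ and $N$ tend to infinity at any relative speed. The program has the same asymptotic error $s/\sqrt{2\pi N}$, with $s$ explicit, in three tasks: estimating the optimal cost, choosing the yearly capacity (with the surpluses then set optimally), and choosing the complete plan. The best achievable errors are asymptotic to $\beta s/(2K)$, $\beta s/(4K)$ and $\kappa s/\sqrt N$, respectively. Here $\beta\approx0.2802$ is Bernstein's constant, $\kappa\approx0.1700$, and $K$ is an explicit integer that grows from about $\sqrt{N\ln M}$ to $N$. The program thus loses an unbounded factor in the first two tasks and needs about $5.5$ times too many samples in the third.

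## I. INTRODUCTION

Large electricity consumers in the Czech Republic reserve power capacity in advance. A yearly contract covers all months at a low unit price, monthly contracts add capacity at a higher price, and the part of a monthly peak above the reservation is charged at a penalty price. Manganini, Falsone, Siroky and Prandini [1] minimize the empirical mean of this cost and derive a sufficient sample size from uniform convergence. They find their bound too conservative and call for alternatives.

With a single period this is the newsvendor problem, whose sample complexity is well understood [2]–[5]. In particular, Besbes and Mouchtaki [4] show that empirical minimization is asymptotically minimax for relative regret, including the leading constant. Coupling the periods changes this. The yearly contract is compared with *optimized* monthly costs, and empirical optimal costs are biased downwards [6]. Across many independent periods the noise averages out, while the bias remains. Bias corrections for large linear programs with noisy coefficients are studied in [7].

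Removing this bias amounts to estimating the average of a nonsmooth function of many binomial parameters. The standard tools are polynomial approximation and moment-matching priors [8]–[10]. Cai and Low [9] use them for the average absolute value of Gaussian means. They obtain a sharp constant, involving $\beta$, for bounded means, and the order of the risk for unbounded means. For binomial populations, the order $1/N+1/\sqrt{N\ln M}$ is known for Wasserstein estimation in a range of $(M,N)$ [11], [12]. General characterizations up to constant factors are given in [13].

In this work we find the exact leading constants for the capacity problem, both for the best method and for the program of [1]. We assume equal surplus prices, bounded demand and independent periods, and the constants hold whenever $M,N\to\infty$. To our knowledge, they are new even for the underlying binomial estimation problem. One argument covers all regimes. It combines the spectrum of the beta-binomial kernel [14], the Krichevsky–Trofimov inequality from universal coding [15], and a polynomial window. As in deconvolution with dominating bias [16], a sharp spectral cutoff determines the constant. The step from estimates to decisions uses fractional minimax-regret hedging, as in [17].

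## II. PROBLEM FORMULATION AND MAIN RESULTS

Let $0<c_y<c<\gamma$ be the yearly, surplus and penalty prices per unit and period, and set $a=c_y/\gamma$ and $b=c/\gamma$. We scale power so that the peak $Q_m$ of period $m$ lies in $[0,1]$. A plan consists of a yearly capacity $y\in[0,1]$ and total capacities $z_m\in[y,1]$. Its expected cost, divided by $M\gamma$, is

$$J(y,z)=ay+\frac1M\sum_{m=1}^M\Big(b(z_m-y)+\mathbb E[Q_m-z_m]_+\Big).\tag{1}$$

For $M=12$ this is problem (6) of [1], with equal monthly prices as in the case study there. Put

$$G(y)=\min_zJ(y,z),\qquad J^\star=\min_yG(y).$$

Fix an integer $D\ge1$. The peak $Q_m$ is the maximum of $D$ independent copies of a variable $Z_m\in[0,1]$. The law of $Z_m$ is unknown and arbitrary, and may differ between periods. We observe $N$ copies of each $Z_m$, and all $MN$ observations are independent.

The case $D=1$ is direct sampling of the peaks, as in [1, Section II]. For $D\approx30$, $Z_m$ is a daily peak and days are independent, as in [1, Section IV].

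The *sample program* minimizes (1) after replacing the law of $Q_m$ by that of the maximum of $D$ observations of period $m$, drawn without replacement. For $D=1$ it is exactly program (7) of [1].

We consider three losses:

$$|\hat J-J^\star|,\qquad G(\hat y)-J^\star,\qquad J(\hat y,\hat z)-J^\star .$$

The first is the error in estimating the optimal cost. The second is the part of the regret that no later revision of the surpluses can repair. The third is the regret studied in [1].

Let $R_{\rm val}$, $R_{\rm year}$ and $R_{\rm plan}$ be the corresponding minimax risks. Each is the infimum, over all possibly randomized rules, of the supremum of the expected loss over the laws of $Z_1,\dots,Z_M$.

Define

$$H(q)=1-(1-q)^D,\quad \theta=H^{-1}(b),\quad \sigma=H'(\theta)\sqrt{\theta(1-\theta)},\quad s=\frac{a\sigma}{b}.$$

For $D=1$, $s=a\sqrt{(1-b)/b}$. Define also

$$\lambda_k=\binom{2N}{N+k}\Big/\binom{2N}{N},\qquad K=\max\{k\ge0:\lambda_k\ge1/M\},\tag{2}$$

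with $\lambda_k=0$ for $k>N$. Let $\Phi$ be the standard normal distribution function, and let $\kappa=\max_{\xi\ge0}\xi\Phi(-\xi)\approx0.1700$. Bernstein's constant $\beta\approx0.2802$ is the limit of $k$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $k$.

**Theorem 1:** Fix $0<a<b<1$ and $D$. In the model above, as $\min\{M,N\}\to\infty$,

$$R_{\rm val}\sim\frac{\beta s}{2K},\qquad R_{\rm year}\sim\frac{\beta s}{4K},\qquad R_{\rm plan}\sim\frac{\kappa s}{\sqrt N}.$$ ∎

**Theorem 2:** Under the same assumptions, let $\hat J$ be the optimal value of the sample program and $(\hat y,\hat z)$ any measurable choice of minimizer. The worst-case expectation of each of the three losses is asymptotic to $s/\sqrt{2\pi N}$. ∎

The behavior of $K$ follows from the identity $-\ln\lambda_k=\sum_{j=1}^k\ln\frac{N+j}{N-j+1}$:

- If $\ln M=o(N)$, then $K\sim\sqrt{N\ln M}$.
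- If $(\ln M)/N\to\alpha\in(0,\ln4)$, then $K/N$ tends to the root $\xi\in(0,1)$ of $(1+\xi)\ln(1+\xi)+(1-\xi)\ln(1-\xi)=\alpha$.
- $K=N$ exactly when $M\ge\binom{2N}{N}$.

In the first regime, the worst-case yearly regret of the sample program exceeds the optimum by a factor of about $5.7\sqrt{\ln M}$. In the last, the optimal yearly regret has order $1/N$. For the complete plan, the sample program needs $1/(2\pi\kappa^2)\approx5.5$ times the optimal number of samples.

The lower bounds also apply to any method that fits a model to daily profiles and then draws arbitrarily many synthetic scenarios. Indeed, when profiles are constant within each day, such a method is a randomized rule in our model.

Up to constants, the first two risks are determined for all sizes.

**Corollary 1:** For all $M,N\ge1$, both $R_{\rm val}$ and $R_{\rm year}$ lie between two positive multiples, depending only on $a,b,D$, of

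$$\frac1N+\frac1{\sqrt{N\ln(M+1)}}.$$ ∎

## III. PROOF OF THEOREM 1

Fix $\varepsilon\in(0,1/4)$, which is sent to zero at the end, and take $M$ and $N$ large. Positive constants $C,c_0$ depend only on $a,b,D,\varepsilon$ and may change between lines. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the unknown laws and in the arguments $q,t\in[0,1]$. Unmarked norms of functions are supremum norms on $[0,1]$.

### A. Decomposition into levels

Set $q_m(t)=\mathbb P\{Z_m>t\}$ and $p_m(t)=H(q_m(t))=\mathbb P\{Q_m>t\}$. Let

$$f(q)=\min\{b,H(q)\},\qquad g(t)=\frac1M\sum_mf(q_m(t)).$$

The cost (1) is the integral over $t\in[0,1]$ of a *level cost*. For $t<y$ the level cost is $a$. For $t>y$ it is the average over $m$ of $b$ (if $t<z_m$) or $p_m(t)$ (if $t>z_m$). Since $p_m$ and $g$ are nonincreasing, all level costs can be minimized simultaneously. Hence

$$G(y)=ay+\int_y^1g(t)\,dt,\qquad J^\star=\int_0^1\min\{a,g(t)\}\,dt.\tag{3}$$

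Let $X_m(t)$ be the number of observations of period $m$ that exceed $t$. For fixed $t$, these counts are independent and $X_m(t)\sim{\rm Bin}(N,q_m(t))$.

We will use the following observation. Suppose that functions $\chi$, depending on $M$ and $N$, satisfy $0\le\chi\le A+o(1)$ and tend to zero uniformly outside every neighborhood of $\theta$. Since $f$ is continuous and nonnegative, with $f(\theta)=b$, we then have

$$\chi(q)\le Af(q)/b+o(1).\tag{4}$$

### B. The empirical estimate

Let $X\sim{\rm Bin}(N,q)$, $p=H(q)$ and $\hat p=U(X)$, where

$$U(x)=1-\binom{N-x}{D}\Big/\binom ND=1-\prod_{i=0}^{D-1}\Big(1-\frac{x}{N-i}\Big).$$

Then $\hat p$ is the exceedance probability used by the sample program, and $\mathbb E\hat p=p$. The function $U$ is nondecreasing on $\{0,\dots,N\}$. As a polynomial in $x/N$, its coefficients differ from those of $H$ by $O(1/N)$.

Let $\mathcal A$ be the event $(\hat p-b)(p-b)\le0$, and define

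$$F(q)=\mathbb E\min\{b,\hat p\},\qquad u=f-F,\qquad v(q)=|p-b|\,\mathbb P(\mathcal A).$$

Thus $u$ is the bias of the empirical level cost, and $v$ bounds the expected cost of a wrong surplus decision.

**Lemma 1:** We have $\mathbb E(\hat p-p)^2\le C/N$, $u\ge0$, $\|F''\|\le C\sqrt N$, and

$$u(q)+v(q)\le CN^{-1/2}e^{-c_0N(q-\theta)^2}.\tag{5}$$

Moreover, $\sqrt N\,u(\theta)\to\sigma/\sqrt{2\pi}$, and

$$\sqrt N\,v\le\frac{\kappa\sigma f}{b}+o(1),\qquad \sqrt N\,(u+v)\le\frac{\sigma f}{b\sqrt{2\pi}}+o(1).\tag{6}$$

*Proof:* Hoeffding's inequality for U-statistics [18] gives $\mathbb P\{|\hat p-p|\ge x\}\le2e^{-2\lfloor N/D\rfloor x^2}$, and hence the variance bound.

By unbiasedness, $u=\mathbb E[\hat p-b]_+$ if $p\le b$, and $u=\mathbb E[b-\hat p]_+$ if $p\ge b$. On $\mathcal A$,

$$|\hat p-p|=|\hat p-b|+|p-b|\ge c_0|q-\theta|.$$

Therefore $u+v\le\mathbb E[|\hat p-p|1_{\mathcal A}]$, and the Cauchy–Schwarz inequality gives (5).

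To bound the suprema of $\sqrt Nv$ and $\sqrt N(u+v)$, it suffices by (5) to consider $q=\theta+\xi_N\sqrt{\theta(1-\theta)/N}$ with $\xi_N$ bounded. Pass to a subsequence with $\xi_N\to\xi$. Then $\sqrt N(\hat p-b)$ converges in law to $\mathcal N(\sigma\xi,\sigma^2)$ and has bounded second moments. Consequently,

$$\sqrt Nv\to\sigma|\xi|\Phi(-|\xi|),\qquad \sqrt Nu\to\sigma\big(\Phi'(\xi)-|\xi|\Phi(-|\xi|)\big).$$

This gives the limit at $\theta$. Together with (4) and (5), it also gives (6).

Finally, $F''(q)$ is $N(N-1)$ times the ${\rm Bin}(N-2,q)$ expectation of the second forward difference of $\min\{b,U(x)\}$. This difference is $O(N^{-2})$ unless $U(x)<b<U(x+2)$. There are at most two such $x$, and both equal $\theta N+O(1)$. At these points the difference is $O(1/N)$, and the binomial probability is $O(N^{-1/2})$ for every $q$. ∎

### C. Polynomials and binomial samples

Let $\nu$ be the ${\rm Beta}(1/2,1/2)$ law and $\|\cdot\|_\nu$ its $L^2$ norm. Let $B_q(x)$ be the ${\rm Bin}(N,q)$ probability of $x$, and put $w(x)=\int B_q(x)\,d\nu(q)$. The Krichevsky–Trofimov inequality [15, Lemma 1] states that

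$$B_q(x)\le2\sqrt N\,w(x)\quad\text{for all }q,x.\tag{7}$$

Since $0<\theta<1$, we also have

$$\nu\{q:|q-\theta|\le\ell\}\le C\ell\quad\text{for all }\ell>0.\tag{8}$$

**Lemma 2:**

(i) For every polynomial $P$ of degree at most $k\le N$, there is a function $h$ such that, for all $q$,

$$\mathbb E_qh(X)=P(q),\qquad \mathbb E_qh(X)^2\le2\sqrt N\,\|P\|_\nu^2/\lambda_k.$$

(ii) Let $\tau$ be a signed measure on $[0,1]$, of total variation at most $2$, that annihilates all polynomials of degree at most $k$, where $k\ge1$. Then $\Delta(x)=\int B_q(x)\,d\tau(q)$ satisfies

$$\sum_x\Delta(x)^2/w(x)\le8\lambda_kN/k.$$

*Proof:* We first recall the diagonalization in [14]. Let $S$ be the self-adjoint operator on $L^2(\nu)$ with kernel $\sum_xB_q(x)B_{q'}(x)/w(x)$. It takes a posterior mean under the prior $\nu$ and then a binomial expectation.

The posterior given $x$ is ${\rm Beta}(x+\frac12,N-x+\frac12)$, whose $j$-th moment is $\prod_{i=1}^j(x+i-\frac12)/(N+i)$. Hence $S$ maps $q^j$ to $\lambda_jq^j$ plus terms of lower degree. The orthonormal polynomials of $\nu$ are therefore eigenfunctions. They are $t_0=1$ and $t_j(q)=\sqrt2\,T_j(2q-1)$, where $T_j$ is the Chebyshev polynomial. It follows that

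$$\sum_x\frac{B_q(x)B_{q'}(x)}{w(x)}=\sum_{j=0}^N\lambda_jt_j(q)t_j(q').\tag{9}$$

For (i), write $P=\sum_{j\le k}\alpha_jt_j$ and set

$$h(x)=\frac1{w(x)}\int B_q(x)\sum_{j\le k}\frac{\alpha_j}{\lambda_j}t_j(q)\,d\nu(q).$$

By (9), $\mathbb E_qh=P(q)$ and $\sum_xw(x)h(x)^2=\sum_j\alpha_j^2/\lambda_j\le\|P\|_\nu^2/\lambda_k$. Now apply (7).

For (ii), equation (9) gives

$$\sum_x\frac{\Delta(x)^2}{w(x)}=\sum_{j>k}\lambda_j\Big(\int t_j\,d\tau\Big)^2\le8\sum_{j>k}\lambda_j.$$

The last sum vanishes if $k\ge N$. Otherwise, use $\lambda_{j+1}\le(1-k/N)\lambda_j$ for $j\ge k$. ∎

The ratios $\lambda_j/\lambda_{j-1}=(N-j+1)/(N+j)$ decrease in $j$, so $\lambda_k^{1/k}$ is nonincreasing. This gives the sharp cutoff

$$\lambda_k\ge M^{-1+\varepsilon}\ \text{ if }k\le(1-\varepsilon)K,\qquad \lambda_k\le M^{-1-\varepsilon}\ \text{ if }k\ge(1+\varepsilon)(K+1).\tag{10}$$

The same ratios give $\lambda_k\le e^{-k^2/(2N)}$ for $k\le N$, and $\lambda_k\ge e^{-2k^2/N}$ for $k\le N/2$. Hence

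$$\Big\lfloor\min\Big\{\tfrac N2,\sqrt{\tfrac12N\ln M}\Big\}\Big\rfloor\le K\le\min\big\{N,\sqrt{2N\ln M}\big\}.\tag{11}$$

In particular, $\rho=K/\sqrt N$ satisfies $\rho\to\infty$, $\rho\le\sqrt N$ and $\rho^2\le2\ln M$.

Let $e_k(\cdot)$ denote the error of best uniform approximation on $[0,1]$ by polynomials of degree at most $k$. We use two classical results:

- Bernstein's theorem [19], rescaled to $[0,1]$, states that $k\,e_k(|q-\theta|)\to\beta\sqrt{\theta(1-\theta)}$.
- Jackson's theorem [20] states that $e_k(\chi)\le C\,{\rm Lip}(\chi')/k^2$ for $k\ge2$.

The function $f(q)+\frac12H'(\theta)|q-\theta|$ has a Lipschitz derivative. Thus, for $k$ of order $K$,

$$e_k(f)\sim\frac{\beta\sigma}{2k},\qquad e_k(F)\le\frac{C\sqrt N}{k^2}=o(1/K).\tag{12}$$

We also need a window around $\theta$. Let $d$ be the least odd integer with $d\ge\sqrt N\rho^{-3/4}$. Then $N^{1/8}\le d\le\sqrt N$, so $d\to\infty$ and $d=o(K)$. Define the polynomial

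$$W(q)=\left(\frac{T_d(q-\theta)}{d\,(q-\theta)}\right)^2,$$

which has degree less than $2d$. Write $q-\theta=\sin\alpha$ with $|\alpha|\le\pi/2$. Then $W$ is the square of

$$\frac{\sin d\alpha}{d\sin\alpha}=\frac1d\sum_{j=0}^{d-1}\cos\big((d-1-2j)\alpha\big).$$

Therefore

$$0\le W\le\min\{1,d^{-2}(q-\theta)^{-2}\},\qquad 1-W\le d^2\alpha^2\le3d^2(q-\theta)^2.\tag{13}$$

Combining this with (5) gives

$$\|(1-W)u\|\le Cd^2N^{-3/2}\le C\rho^{-1/2}/K=o(1/K).\tag{14}$$

### D. Upper bounds

**Proposition 1:** Let $\eta=\beta\sigma/\big(2b(1-2\varepsilon)K\big)$. There is a function $h$ such that, uniformly in $q$,

$$|\mathbb E_qh(X)-f(q)|\le\eta f(q)+o(1/K),\qquad {\rm Var}_q\,h(X)=o(M/K^2).$$

*Proof:* Let $P$ be a best approximation of $u=f-F$ of degree at most $\lfloor(1-2\varepsilon)K\rfloor$. By (12),

$$\|u-P\|\le b\eta+o(1/K).$$

The product $WP$ has degree at most $(1-\varepsilon)K$. Let $h_1$ be its unbiased estimator from Lemma 2(i), and set $h=\min\{b,U\}+h_1$. Then

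$$f-\mathbb E_qh=u-WP=W(u-P)+(1-W)u.$$

The last term is $o(1/K)$ by (14). By (13), observation (4) applies to $KW|u-P|$. This proves the bias bound.

By (5), (8) and (13),

$$\|WP\|_\nu^2\le2\|u\|_\nu^2+2\|u-P\|^2\|W\|_\nu^2\le CN^{-3/2}+\frac{C}{K^2d}\le CN^{-3/2}.$$

Lemma 2(i) and (10) now give $\mathbb E_qh_1^2\le CM^{1-\varepsilon}/N$. The variance of $\min\{b,\hat p\}$ is $O(1/N)$. Hence ${\rm Var}_q\,h\le C\rho^2M^{1-\varepsilon}/K^2=o(M/K^2)$. ∎

Set $\tilde g(t)=\frac1M\sum_mh(X_m(t))$ and $\omega=a\eta=\beta s/\big(2(1-2\varepsilon)K\big)$. By Proposition 1 and independence across periods, there are random variables $\zeta(t)\ge0$ with

$$|\tilde g(t)-g(t)|\le\eta g(t)+\zeta(t),\qquad\mathbb E\zeta(t)=o(1/K).\tag{15}$$

*Optimal cost.* Take $\hat J=\int_0^1\min\{a,\tilde g(t)\}\,dt$. At a level with $g\ge a/(1-\eta)$, inequality (15) gives $\tilde g\ge a-\zeta$. At any other level, $\eta g\le\omega/(1-\eta)$. In both cases,

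$$|\min\{a,\tilde g\}-\min\{a,g\}|\le\frac{\omega}{1-\eta}+\zeta.$$

By (3), $R_{\rm val}\le\omega+o(1/K)$.

*Yearly capacity.* Let $\psi(t)$ be the projection of $\frac12+\frac{\tilde g(t)-a}{2\omega}$ onto $[0,1]$, and take

$$\hat y=\int_0^1\psi(t)\,dt.\tag{16}$$

Since $g$ is nonincreasing, $\int_0^{\hat y}g\ge\int_0^1\psi g$. Thus (3) gives

$$G(\hat y)-J^\star\le\int_0^1\big(\psi\,[a-g]_++(1-\psi)[g-a]_+\big)\,dt.\tag{17}$$

Fix a level and put $x=(1-\eta)|g-a|$. By (15), $\tilde g-a\ge x-\omega-\zeta$ if $g\ge a$, and $a-\tilde g\ge x-\omega-\zeta$ if $g\le a$. The integrand in (17) is therefore at most

$$\frac{x}{1-\eta}\min\Big\{1,\Big[1-\frac{x-\zeta}{2\omega}\Big]_+\Big\}\le\frac{\zeta+\omega/2}{1-\eta}.$$

This inequality is immediate for $x\le\zeta$. For $x=\zeta+x'$ with $x'>0$, it follows from $x'(1-x'/(2\omega))\le\omega/2$. Hence $R_{\rm year}\le\omega/2+o(1/K)$.

*Complete plan.* Keep $\hat y$ from (16). Put $\hat p_m(t)=U(X_m(t))$ and

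$$\hat z_m=\max\big\{\hat y,\ \inf\{t\in[0,1]:\hat p_m(t)\le b\}\big\}.$$

Define

$$Y(t)=\frac1M\sum_m|p_m(t)-b|\,1\big\{(\hat p_m(t)-b)(p_m(t)-b)\le0\big\}.\tag{18}$$

Comparing level costs gives $J(\hat y,\hat z)-G(\hat y)\le\int_{\hat y}^1Y(t)\,dt$.

At levels with $g\le a+\varepsilon$, (6) gives

$$\sqrt N\,\mathbb EY\le\kappa\sigma(a+\varepsilon)/b+o(1).$$

The levels $t>\hat y$ with $g(t)>a+\varepsilon$ have measure at most $(G(\hat y)-J^\star)/\varepsilon$, whose expectation tends to zero. Each summand in (18) is at most $|\hat p_m-p_m|$, so $\mathbb EY^2\le C/N$. By the Cauchy–Schwarz inequality, these levels contribute $o(N^{-1/2})$.

Finally, $\mathbb E[G(\hat y)-J^\star]=O(1/K)=o(N^{-1/2})$. We conclude that $\sqrt NR_{\rm plan}\le\kappa\sigma(a+\varepsilon)/b+o(1)$.

### E. Lower bounds

**Proposition 2:** There are probability measures $\mu_+,\mu_-$ on $[0,1]$ such that:

(i) $\int f\,d\mu_+-\int f\,d\mu_-\sim\beta\sigma/\big((1+\varepsilon)K\big)$;

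(ii) $\int f\,d\mu_\pm\to b$ and ${\rm Var}_{\mu_\pm}f=o(M/K^2)$;

(iii) the mixtures $w_\pm(x)=\int B_q(x)\,d\mu_\pm(q)$ satisfy $\sum_x\big(\sqrt{w_+(x)}-\sqrt{w_-(x)}\big)^2=o(1/M)$.

*Proof:* Set

$$r=\lceil4/\varepsilon\rceil,\quad k=\lceil(1+\varepsilon)(K+1)\rceil,\quad n=k+2rd,\quad L=M^{\varepsilon/4},\quad\ell=L/d.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau_0$ of total variation $2$ that annihilates polynomials of degree at most $n$ and satisfies $\int f\,d\tau_0=2e_n(f)$.

The measure $\tau=W^r\tau_0$ annihilates polynomials of degree at most $k$. In particular, its positive and negative parts $\tau_\pm$ have a common mass $\alpha\le1$. Let $\nu_I$ be $\nu$ conditioned on $I=\{q:|q-\theta|\le3\ell\}$, and define

$$\mu_\pm=\Big(1-\frac1L\Big)\big(\tau_\pm+(1-\alpha)\delta_\theta\big)+\frac1L\nu_I.$$

(i) Let $P_F$ be a best approximation of $F$ of degree at most $k$. The measure $\tau_0$ annihilates $(1-W^r)P_F$, and $1-W^r\le r(1-W)$. Since $f=F+u$, (12) and (14) give

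$$\Big|\int(1-W^r)f\,d\tau_0\Big|\le2e_k(F)+2r\|(1-W)u\|=o(1/K).$$

Hence $\int f\,d\tau=2e_n(f)+o(1/K)$. The claim follows from (12), since $n\sim(1+\varepsilon)K$ and $L\to\infty$.

(ii) By (13),

$$\int(q-\theta)^2\,d\mu_\pm\le\frac2{d^2}+\frac{\min\{9\ell^2,1\}}L.$$

The right side tends to zero. It is also at most $11L/d^2\le11L\rho^{7/2}/K^2=o(M/K^2)$. Both claims follow because $f$ is Lipschitz.

(iii) Let $\Delta(x)=\int B_q(x)\,d\tau(q)$. Each term of the sum is at most $\min\{|\Delta|,\Delta^2/w_+\}$. Call $x$ *central* if $|x/N-\theta|\le2\ell$, and note that $N\ell^2\ge L^2$.

Under the prior $\nu$, the posterior mean of $(q-x/N)^2$ is at most $1/N$. For central $x$, the posterior probability of $I$ is thus at least $1-L^{-2}\ge1/2$. By (8),

$$w_+(x)\ge\frac{w(x)}{2L\,\nu(I)}\ge\frac{c_0\,w(x)}{L\ell}.$$

By Lemma 2(ii), (10) and the inequality $dK\ge N$, the central terms sum to at most

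$$CL\ell\,\frac{\lambda_kN}{k}\le CL^2M^{-1-\varepsilon}\frac{N}{dK}\le CM^{-1-\varepsilon/2}.$$

For the other terms, split $\tau$ according to whether $|q-\theta|>\ell$. By (13) and Hoeffding's inequality,

$$\sum_{x\text{ not central}}|\Delta(x)|\le2L^{-2r}+4e^{-2L^2}=o(1/M).$$ ∎

From now on let $Z_m\in\{0,1\}$ have mean $q_m$. The counts are then sufficient statistics, $g$ is constant on $[0,1)$, and

$$J^\star=\min\{a,g\},\qquad G(y)-J^\star=y[a-g]_++(1-y)[g-a]_+.\tag{19}$$

*Two indistinguishable priors.* Let $M_1=\lfloor(1-\varepsilon)Ma/b\rfloor$ and

$$\omega'=\frac{M_1}{2M}\int f\,d(\mu_+-\mu_-)\sim\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\beta s}{2K}.$$

Fix a center $g_0\in\{a,a-\omega'\}$. Under the prior $\pm$, draw $q_1,\dots,q_{M_1}$ independently from $\mu_\pm$.

Give all other periods one deterministic parameter, the same under both priors, chosen so that $\mathbb E_\pm g=g_0\pm\omega'$. This is possible: by (ii), the required value of $f$ tends to $\varepsilon a/(1-(1-\varepsilon)a/b)$, which lies in $(0,b)$ because $a<b$.

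By (ii), $\mathbb E_\pm|g-(g_0\pm\omega')|=o(1/K)$. Squared Hellinger distance is subadditive over products, so (iii) shows that the two laws of the data are at total variation distance $o(1)$.

*Yearly capacity.* Take $g_0=a$. Both expressions in (19) are $1$-Lipschitz in $g$. The risk of any rule, averaged over the two priors, is therefore at least

$$\frac{\omega'}2\big(\mathbb E_-\hat y+\mathbb E_+(1-\hat y)\big)-o(1/K)=\frac{\omega'}2-o(1/K).$$

*Optimal cost.* Take $g_0=a-\omega'$. The averaged risk is at least

$$\tfrac12\big(\mathbb E_+|\hat J-a|+\mathbb E_-|\hat J-a+2\omega'|\big)-o(1/K)\ge\omega'-o(1/K).$$

The last step applies the triangle inequality on the common part of the two laws, which has mass $1-o(1)$.

*Complete plan.* Let $\xi$ attain the maximum that defines $\kappa$. For $m\le M_1$, let $q_m=\theta\pm\xi\sqrt{\theta(1-\theta)/N}$ with independent fair signs. Let the other periods have zero demand.

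Since $a\ge bM_1/M$, the purchase cost of any plan is at least $\frac bM\sum_{m\le M_1}z_m$. Also $J^\star\le g$. Hence

$$J(y,z)-J^\star\ge\frac1M\sum_{m\le M_1}\big(z_m[b-p_m]_++(1-z_m)[p_m-b]_+\big).$$

Here $|p_m-b|\sim\xi\sigma/\sqrt N$, and $\hat z_m$ can be read as a randomized test of the $m$-th sign. The Bayes test thresholds the $m$-th count, and its error probability tends to $\Phi(-\xi)$ by the central limit theorem. Thus $\sqrt NR_{\rm plan}\ge(1-\varepsilon)\kappa s-o(1)$.

Letting $\varepsilon\to0$ in the six bounds proves Theorem 1. ∎

*Remark:* For $D=1$ we have $|q-b|=q+b-2f(q)$, and the average of the $q_m$ can be estimated with error $O((MN)^{-1/2})=o(1/K)$. Applying Propositions 1 and 2 to all $M$ periods therefore gives a purely statistical result. The minimax absolute error for estimating $\frac1M\sum_m|q_m-b|$ from independent ${\rm Bin}(N,q_m)$ counts is asymptotic to $\beta\sqrt{b(1-b)}/K$.

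## IV. PROOFS OF THEOREM 2 AND COROLLARY 1

Let $\hat g(t)=\frac1M\sum_m\min\{b,\hat p_m(t)\}$. By Lemma 1 and independence,

$$g-\mathbb E\hat g=\frac1M\sum_mu(q_m),\qquad{\rm Var}\,\hat g\le\frac C{MN},\qquad\mathbb E(\hat g-g)^2\le\frac CN.\tag{20}$$

The decomposition of Section III-A also applies to the sample program. Its value is $\hat J=\int_0^1\min\{a,\hat g\}\,dt$, and every minimizer minimizes almost every empirical level cost. In particular, $\hat g\ge a$ almost everywhere below $\hat y$, and $\hat g\le a$ almost everywhere above it.

*Upper bounds.* Below $\hat y$, the level regret is $[a-g]_+\le|\hat g-g|$. Above $\hat y$, it is at most $Y+[g-a]_+\le Y+|\hat g-g|$, with $Y$ from (18). The level error of $\hat J$ is also at most $|\hat g-g|$.

At levels with $g\le a+\varepsilon$, (6) and (20) give

$$\mathbb E\big[Y+|\hat g-g|\big]\le\frac1M\sum_m(u+v)(q_m)+\frac{C}{\sqrt{MN}}\le\frac{\sigma(a+\varepsilon)/b+o(1)}{\sqrt{2\pi N}}.$$

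At levels with $g>a+\varepsilon$, the level regret and the level error are at most $1$, and they vanish unless $\hat g\le a$. By (20), that event has probability $O(1/N)$.

Integrating over $t$ and letting $\varepsilon\to0$ gives the upper bounds for the value and the plan. The yearly regret is at most the plan regret.

*Lower bounds.* Use binary demands. Given a target $g_0\to a$, let $\lfloor Mg_0/b\rfloor$ periods have $p_m=b$. Let one further period have the value $p_m\in[0,b)$ that makes $g=g_0$, and let the rest have zero demand. Since $u\ge0$, Lemma 1 gives

$$g_0-\mathbb E\hat g\ge(s-o(1))/\sqrt{2\pi N}.$$

With $g_0=a$ we have $\mathbb E|\hat J-J^\star|\ge a-\mathbb E\hat g$, which proves the bound for the value.

With $g_0=a+(1-\varepsilon)s/\sqrt{2\pi N}$, (20) and Chebyshev's inequality show that $\hat g<a$ with probability $1-O(1/M)$. On that event $\hat y=0$, and both regrets are at least $g_0-a$. Letting $\varepsilon\to0$ proves Theorem 2. ∎

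*Proof of Corollary 1:* By Theorem 1 and (11), the claim holds when $M,N\ge n_0$, for some $n_0=n_0(a,b,D)\ge D$.

Suppose that $M<n_0\le N$. The value error and the yearly regret of the sample program are at most $\int_0^1|\hat g-g|\,dt$, so (20) gives the upper bound $C/\sqrt N$. For the lower bound, compare the two binary instances in which all periods have $p_m=a\pm c_0/\sqrt N$. Their data have Kullback–Leibler divergence $O(n_0c_0^2)$, so the total variation distance is at most $1/2$ for small $c_0$. The two-prior argument following (19) then gives lower bounds of order $N^{-1/2}$.

Finally, the risks are at most $1$ and nonincreasing in $N$. The case $N<n_0$ therefore follows from the case $N=n_0$. ∎

## V. NUMERICAL EXAMPLE

The prices in the case study of [1] give $a=0.25$ and $b\approx0.2763$. For $D=1$ we have $s\approx0.405$, and the leading terms of the risks are as follows.

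| Task | Sample program | Best rule |
|---|---|---|
| Optimal cost | $0.161/\sqrt N$ | $0.057/K$ |
| Yearly capacity | $0.161/\sqrt N$ | $0.028/K$ |
| Complete plan | $0.161/\sqrt N$ | $0.069/\sqrt N$ |

These constants are asymptotic and are not guarantees for $M=12$. The bias behind them, however, is already visible at that size.

Take twelve months with binary peaks and $p_m=b$, and apply the sample program to $N=3$ years of data. The optimal plan is $y=1$, with cost $a$. Since $b<1/3$, the estimate $\hat g$ equals $b/12$ times the number of months with at least one observed peak. Since $12a/b\approx10.86$, the program buys yearly capacity only if at least eleven months show a peak.

Each month does so with probability $1-(1-b)^3\approx0.621$, so this event has probability about $0.027$. With probability about $97\%$, the program therefore buys no yearly capacity. Its plan then costs $b$, which is $10.5\%$ above the optimum.

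## VI. CONCLUSIONS

For many independent periods with a common surplus price, we determined the best possible accuracy of data-based capacity reservation, including the leading constants. The sample program falls short of it because it systematically undervalues the yearly contract, so a sharper convergence analysis alone cannot close the gap. A polynomial correction attains the optimum. It improves the rate for the optimal cost and the yearly capacity, and the constant for the complete plan.

Some independence is necessary for the improved rate: if all periods share the same observations, the two-point bound of order $N^{-1/2}$ applies for every $M$. The exact constants for a fixed number of periods, and for unequal surplus prices, remain open.
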